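# WHEN SELF ADAPTIVE STEPS AND AVERAGING CAN REPLACE INERTIA FOR SPLIT FEASIBILITY PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the consistent problem of finding $x$ with $A_ix\in Q_i$, $1\le i\le m$, where the $Q_i$ are closed convex sets in real Hilbert spaces and $\|A_i\|\le1$. We consider all methods built from steps on single constraints with step sizes in the self adaptive (Fejér monotone) range, convex combinations of earlier points, and extrapolations such as inertia. For one constraint, $n$ rounds of steps without extrapolation give a residual $O(n^{-1+\delta})$ for every $\delta>0$, which is almost the optimal accelerated rate. For two constraints, the best worst-case residual without extrapolation has order exactly $n^{-1/2}$. For three or more constraints and $k<n$ extrapolations with coefficients at most one, it has order exactly $(n(k+1))^{-1/2}$, even for subspaces and identity operators. Over general convex sets, unbounded coefficients improve this by at most a factor $O(\sqrt{\log n})$. The lower bounds hold even when all parameters are chosen with full knowledge of the problem.

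*Key words and phrases:* Split feasibility problem; Self adaptive step size; Inertial extrapolation; Halpern iteration; Lower complexity bound.

*2020 Mathematics Subject Classification.* 47J25, 47H09, 90C25, 90C60.

## 1. INTRODUCTION

Let $H,H_1,\dots,H_m$ be real Hilbert spaces, let $A_i:H\to H_i$ be bounded linear operators, and let $Q_i\subset H_i$ be nonempty, closed and convex. We consider the problem: Find

$$x\in\Gamma:=\{x\in H: A_ix\in Q_i,\ 1\le i\le m\}.\tag{1.1}$$

For $m=2$ and $A_1=I$, this is the Split Feasibility Problem (SFP) of Censor and Elfving [8]. Larger $m$ covers its multiple-sets version [9]. We write

$$r_i(x)=A_ix-P_{Q_i}A_ix,\qquad \rho(x)=\Big(\frac1m\sum_{i=1}^m\|r_i(x)\|^2\Big)^{1/2},$$

and call $\rho(x)$ the residual. Methods for (1.1) are usually built from the step

$$x\mapsto x-\gamma A_i^*r_i(x).\tag{1.2}$$

Byrne [7] took $\gamma<2/\|A_i\|^2$. López et al. [15] removed the operator norm by choosing $\gamma$ within the self adaptive range

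$$\gamma\ge0,\qquad\gamma\|A_i^*r_i(x)\|^2\le2\|r_i(x)\|^2.\tag{1.3}$$

Akutsah et al. [1] studied a split bilevel variational inequality whose lower level contains the SFP. Their method combines an inertial step, a self adaptive split step, a projection and contraction step, and averaging with a hybrid steepest descent term.

**Remark 1.1.** Both self adaptive step sizes and inertia are recommended in [1] because they speed up convergence. However, the theorem there contains no rate. It does not tell us whether both devices are needed, or how much inertia a given rate requires.

Suppose that $\|A_i\|\le1$ and that the starting point is within distance one of $\Gamma$. Constant steps give $\rho=O(n^{-1/2})$. Nesterov's inertia [20, 5] gives $O(n^{-1})$, which is optimal [19].

Some acceleration is possible without inertia. For gradient descent, the silver step sizes [2] give approximately $\rho=O(n^{-0.635})$. Recent work [16, 13, 23, 12] shows that their rate is optimal among predetermined schedules on smooth convex functions, while adaptive rules can do better [24]. For two sets and $A_1=A_2=I$, Halpern averaging of reflections already gives $O(n^{-1})$, by a theorem of Lieder [14]; see Example 5.2.

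**Remark 1.2.** The lower bounds in [16, 13, 23, 12] allow arbitrarily long steps, but they require a schedule fixed in advance and exclude averaging with earlier points. They therefore do not apply to self adaptive or anchored methods.

Motivated by these remarks, we allow every step size in (1.3) and every convex combination of earlier points, and we count the extrapolations that are still needed. With the normalization above, we prove the following for $n$ rounds of steps.

1. For one constraint, no extrapolation is needed to reach $\rho=O(n^{-1+\delta})$, for any $\delta>0$ (Theorem 4.4). With Byrne's step sizes, the same class of methods cannot beat $n^{-1/2}$.
2. For the SFP, no method of the class beats $n^{-1/2}$ without extrapolation (Theorem 4.5).
3. For three or more constraints and $k<n$ extrapolations with coefficients at most one, the optimal order is $(n(k+1))^{-1/2}$ (Theorems 4.2 and 4.8). Unbounded coefficients gain at most a factor $O(\sqrt{\log n})$ (Theorem 4.9).

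These are worst-case statements. The hard problems may depend on $n$ and $k$, but not on the method. Those in the third statement are infinite dimensional.

Section 2 collects standard facts. Section 3 defines the class of methods and presents two algorithms. Section 4 proves the upper and lower bounds. Examples, including the method of [1], are given in Section 5, and Section 6 concludes the paper.

## 2. PRELIMINARIES

Throughout, $f=\frac12\rho^2$ and $\log$ is the natural logarithm. We shall use the identity

$$\|(1-\beta)x+\beta y\|^2=(1-\beta)\|x\|^2+\beta\|y\|^2-\beta(1-\beta)\|x-y\|^2.\tag{2.1}$$

The first lemma follows from standard properties of projections and squared distances.

**Lemma 2.1.** [4]. *Let $\|A_i\|\le1$ for all $i$, let $p\in\Gamma$, and let $x,d\in H$. Then:*

(a) $\langle A_i^*r_i(x),x-p\rangle\ge\|r_i(x)\|^2$. *Hence a step (1.2) satisfying (1.3) does not increase the distance to $p$.*

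(b) *$f$ is convex, $\nabla f=\frac1m\sum_iA_i^*r_i$, and $I-\nabla f$ is nonexpansive.*

(c) $f(x+d)\le f(x)+\langle\nabla f(x),d\rangle+\frac1{2m}\sum_i\|A_id\|^2$.

**Lemma 2.2.** *Let $\mu>0$, $c\in H$, and let $q$ minimize $F=f+\frac\mu2\|\cdot-c\|^2$. For every $x\in H$:*

(a) $\frac\mu2\|x-q\|^2\le F(x)-F(q)\le\langle\nabla F(x),x-q\rangle-\frac\mu2\|x-q\|^2$.

(b) $\mu\|x-q\|\le\|\nabla F(x)\|$ *and* $\|\nabla f(x)-\nabla f(q)\|\le\|\nabla F(x)\|$.

*Proof.* Part (a) is strong convexity. For (b), write $\nabla F(x)=(\nabla f(x)-\nabla f(q))+\mu(x-q)$. The two terms have a nonnegative inner product. ∎

**Lemma 2.3.** [14]. *Let $T:H\to H$ be nonexpansive with $Tp=p$, and let $y_{j+1}=\frac1{j+2}y_0+\frac{j+1}{j+2}Ty_j$. Then $\|y_j-Ty_j\|\le2\|y_0-p\|/(j+1)$.*

## 3. PROPOSED ALGORITHMS

**Assumption 3.1.** *We have $\|A_i\|\le1$ for all $i$, and the starting point satisfies $\|x_0-p\|\le R$ for some $p\in\Gamma$ and $R>0$.*

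The first condition is a normalization. It is obtained by dividing all the $A_i$ and $Q_i$ by one constant.

**Definition 3.2.** Start from $X=\{x_0\}$ and enlarge $X$ by the following operations, in any order.

(a) A *projection round* replaces $X$ by the convex hull of all points $x-\gamma A_i^*r_i(x)$ with $x\in X$, $1\le i\le m$ and $\gamma$ satisfying (1.3).

(b) An *extrapolation of size* $\theta\in[0,\infty]$ replaces $X$ by the set of all points $x+t(y-z)$ with $x,y,z\in X$ and real $t\in[0,\theta]$.

A point is *$(n,k)$-reachable* if it belongs to $X$ after at most $n$ projection rounds and at most $k$ extrapolations. The *total inertia* of the computation is $\sum\log(1+2\theta)$, summed over its extrapolations.

**Remark 3.3.** (1) The set $X$ is always convex, so averaging is free. The case $k=0$ includes Mann, Ishikawa and Halpern schemes with anchor $x_0$, ergodic averages, and every order of treating the constraints. No restriction is placed on how the parameters are found.

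(2) If $A_i=I$, the permitted steps fill the segment from $x$ to its reflection $J_ix$, where $J_i=2P_{Q_i}-I$. Thus Douglas–Rachford steps on any two sets are included.

(3) The inertial step $x_j+\theta(x_j-x_{j-1})$ is an extrapolation of size $|\theta|$. An extrapolation of infinite size produces the whole affine hull of $X$. Any other use of negative weights, including a step longer than (1.3), also counts as an extrapolation.

Our first algorithm is Nesterov's method with inertia applied once every $t$ steps. It uses no operator norm.

**Algorithm 3.4.** *Choose an integer $t\ge1$. Set $w_1=x_0$, $\gamma=\infty$ and $j=1$.*

**Step 1.** *Set $y=w_j$ and repeat the following $t$ times. Compute $g=\nabla f(y)$. If $g=0$, stop and use $y$ for $x_j$ and all later iterates. Otherwise update*

$$\gamma\leftarrow\min\left\{\gamma,\ \frac{m\|g\|^2}{\sum_i\|A_ig\|^2},\ \min_{i:\,r_i(y)\ne0}\frac{\|r_i(y)\|^2}{\|A_i^*r_i(y)\|^2}\right\},\qquad y\leftarrow y-\gamma g.\tag{3.1}$$

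**Step 2.** *Set $x_j=y$ and $w_{j+1}=x_j+\frac{j-1}{j+2}(x_j-x_{j-1})$. Increase $j$ by one and return to Step 1.*

Our second algorithm is for $m=1$ and uses no extrapolation. Fix $\beta\in(0,\frac13]$ and a target value $\epsilon>0$. Put

$$\mu_l=(1+\beta^{-2})^{-l},\qquad K=\lceil\beta^{-1}\log(50/\beta^2)\rceil,\qquad L=\lceil\log_2(100/\beta^2)\rceil.$$

**Algorithm 3.5.** *Define $\mathcal A_0(c,y)=\frac12c+\frac12(y-\nabla f(y))$. For $l\ge1$, define $\mathcal A_l(c,y)=y_K$, where $y_0=z_0=y$ and the following steps are performed for $j=0,\dots,K-1$.*

**Step 1.** *Set*

$$w_j=\frac{2y_j+3\beta z_j}{2+3\beta},\qquad c_j=\frac{\beta^2c+w_j}{\beta^2+1}.$$

**Step 2.** *Obtain $y_{j+1}$ from $y_j$ by applying $\mathcal A_{l-1}(c_j,\cdot)$ $L$ times. If $f(y_{j+1})\le\epsilon$, stop the whole computation.*

**Step 3.** *Set*

$$z_{j+1}=(1-\beta)z_j+\frac{3\beta}4c+\frac\beta4\Big(y_{j+1}-\frac3{\mu_l}\nabla f(y_{j+1})\Big).\tag{3.2}$$

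**Remark 3.6.** Writing acceleration as an average of long and short gradient steps is an idea found in [6]. Accelerating inexact proximal steps is due to [17] and its predecessors, and recursive acceleration is used in [3]. The long steps in [6] need not satisfy (1.3). The purpose of our recursion is to take each long step only where the gradient is small enough for (1.3) to hold.

## 4. CONVERGENCE ANALYSIS

We begin with the upper bounds, under Assumption 3.1.

**Lemma 4.1.** *The step sizes (3.1) are well defined, nonincreasing and at least one. If $\tau_j$ is the sum of the $t$ step sizes leading from $w_j$ to $x_j$, then*

$$2\tau_j(f(x_j)-f(u))\le\|w_j-u\|^2-\|x_j-u\|^2\qquad\forall\,u\in H.\tag{4.1}$$

*Proof.* By Lemma 2.1(a), $r_i(y)\ne0$ implies $A_i^*r_i(y)\ne0$, and $g=0$ implies $y\in\Gamma$. Also $\|g\|^2=\frac1m\sum_i\langle r_i(y),A_ig\rangle$. Thus no denominator in (3.1) vanishes. Each quotient is at least one because $\|A_i\|\le1$.

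Let $y^+=y-\gamma g$. Lemma 2.1(c) gives $f(y^+)\le f(y)-\frac\gamma2\|g\|^2$. By convexity,

$$2\gamma(f(y^+)-f(u))\le2\gamma\langle g,y-u\rangle-\gamma^2\|g\|^2=\|y-u\|^2-\|y^+-u\|^2.$$

Sum over the $t$ steps and use the fact that $f$ decreases along them. ∎

**Theorem 4.2.** *Under Assumption 3.1, Algorithm 3.4 satisfies $\rho(x_j)\le2R/((j+1)\sqrt t)$. Consequently, for $0\le k<n$, there is an $(n,k)$-reachable point $x$, obtained with extrapolations of size at most one, such that*

$$\rho(x)\le\frac{3R}{\sqrt{n(k+1)}}.$$

*Proof.* We may assume that the algorithm has not stopped. Put $a_j=(j+1)/2$, $z_0=x_0$ and $z_j=a_jx_j-(a_j-1)x_{j-1}$. For $u=(1-1/a_j)x_{j-1}+p/a_j$, we have

$$a_j(w_j-u)=z_{j-1}-p,\qquad a_j(x_j-u)=z_j-p,\qquad f(u)\le(1-1/a_j)f(x_{j-1}).$$

Multiplying (4.1) by $a_j^2$ gives

$$2\tau_ja_j^2f(x_j)+\|z_j-p\|^2\le2\tau_ja_j(a_j-1)f(x_{j-1})+\|z_{j-1}-p\|^2.$$

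For $j=1$, the right side is at most $R^2$. For $j\ge2$, we have $\tau_ja_j(a_j-1)\le\tau_{j-1}a_{j-1}^2$. Hence $\tau_ja_j^2\rho(x_j)^2\le R^2$, and the first claim follows from $\tau_j\ge t$.

Each update (3.1) is the average of $m$ steps satisfying (1.3), so it takes one projection round. For the second claim, take $j=k+1$ and $t=\lfloor n/(k+1)\rfloor\ge n/(2k+2)$. ∎

For Algorithm 3.5, put

$$B_l=\sqrt\epsilon\,(\beta/15)^{l+1},\qquad D=K(L+1).$$

**Lemma 4.3.** *Let $m=1$, and let $c,y$ be points already reached. Let $q$ minimize $F=f+\frac{\mu_l}2\|\cdot-c\|^2$, and suppose that*

$$\|\nabla f(q)\|\le B_l,\qquad\|\nabla F(y)\|\le G\le B_l.$$

*Then $\mathcal A_l(c,y)$ uses at most $D^l$ projection rounds and no extrapolation. It either finds a point with $f\le\epsilon$ or returns a point $y'$ with $\|\nabla F(y')\|\le G/2$.*

*Proof.* We use induction on $l$. The step size one always satisfies (1.3). For $l=0$, we have $y'=y-\frac12\nabla F(y)$ and

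$$\nabla F(y')=(I-\nabla f)(y)-(I-\nabla f)(y').$$

The claim follows from Lemma 2.1(b).

Let $l\ge1$. All estimates below concern the computation before a possible stop. Write

$$\mu=\mu_l,\qquad g_j=\nabla F(y_j),\qquad e_j=\mu(F(y_j)-F(q)),\qquad V_j=e_j+\mu^2\|z_j-q\|^2.$$

We show by induction on $j$ that

$$V_j\le2G^2,\qquad\|g_j\|\le4G/\beta.\tag{4.2}$$

For $j=0$, this follows from Lemma 2.2. Assume (4.2), and let $q_j$ minimize

$$F_j=F+\frac\mu{2\beta^2}\|\cdot-w_j\|^2=f+\frac{\mu_{l-1}}2\|\cdot-c_j\|^2+\text{constant}.$$

By (4.2) and Lemma 2.2(a), $\mu\|y_j-z_j\|\le4G$. Since $\|y_j-w_j\|\le\frac32\beta\|y_j-z_j\|$, we obtain $\|\nabla F_j(y_j)\|\le10G/\beta$. Applying Lemma 2.2(b) to $F$ and to $F_j$ gives

$$\|\nabla f(q_j)\|\le\|\nabla f(q)\|+\|g_j\|+\|\nabla F_j(y_j)\|\le15B_l/\beta=B_{l-1}.$$

The hypothesis for $l-1$ therefore applies to all $L$ calls in Step 2. Thus $h=\nabla F_j(y_{j+1})$ satisfies $\|h\|\le\beta G/10$.

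Put $g=g_{j+1}$ and $b=y_{j+1}-\frac3{4\mu}g$, so that (3.2) reads $z_{j+1}=(1-\beta)z_j+\beta b$. The two inequalities in Lemma 2.2(a) give

$$\mu^2\|b-q\|^2\le\tfrac14\mu^2\|y_{j+1}-q\|^2-\tfrac32e_{j+1}+\tfrac9{16}\|g\|^2\le-e_{j+1}+\tfrac9{16}\|g\|^2.$$

Expanding a square and using convexity, we also have

$$\mu^2\|z_j-b\|^2\ge\tfrac32\mu\langle g,z_j-y_{j+1}\rangle+\tfrac9{16}\|g\|^2,\qquad e_{j+1}\le e_j-\mu\langle g,y_j-y_{j+1}\rangle.$$

Combining these three estimates with (2.1) yields

$$V_{j+1}\le(1-\beta)V_j-\chi\mu\langle g,w_j-y_{j+1}\rangle+\tfrac9{16}\beta^2\|g\|^2,$$

where $\chi=(1-\beta)(1+\frac32\beta)\in[1,2]$. Now $\mu(w_j-y_{j+1})=\beta^2(g-h)$ and $\langle g,g-h\rangle\ge\frac34\|g\|^2-\|h\|^2$. Therefore

$$V_{j+1}+\tfrac3{16}\beta^2\|g_{j+1}\|^2\le(1-\beta)V_j+\tfrac1{50}\beta^4G^2.\tag{4.3}$$

The right side is at most $2G^2$, which proves (4.2) for $j+1$.

Next, we check the step size in (3.2). Lemma 2.2(b) gives $\|\nabla f(y_{j+1})\|\le B_l+4G/\beta\le B_{l-1}$. Since $\mu\ge(\beta^2/2)^l$,

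$$\frac3\mu\|\nabla f(y_{j+1})\|^2\le3\epsilon\Big(\frac2{225}\Big)^l<\epsilon<f(y_{j+1})=\tfrac12\|r_1(y_{j+1})\|^2.$$

Hence (1.3) holds. Iterating (4.3) and using $(1-\beta)^K\le\beta^2/50$, we get

$$\tfrac3{16}\beta^2\|g_K\|^2\le\tfrac1{25}\beta^2G^2+\tfrac1{50}\beta^3G^2\le\tfrac3{64}\beta^2G^2.$$

Thus $\|g_K\|\le G/2$. The number of rounds is at most $K(LD^{l-1}+1)\le D^l$. ∎

**Theorem 4.4.** *For every $\delta>0$ there is a constant $C_\delta$ with the following property. If $m=1$ and Assumption 3.1 holds, then for every $n\ge1$ some $(n,0)$-reachable point satisfies*

$$\rho(x)\le C_\delta R\,n^{-1+\delta}.$$

*Proof.* Since $D=O(\beta^{-1}\log^2(1/\beta))$, we can fix $\beta$ with $900D\le\beta^{-1-\delta}$. Below, $C$ denotes constants depending only on $\delta$.

Suppose that $0<\epsilon\le R^2$ and that a point with $f\le2\epsilon$ has been reached without extrapolation. We show that $C(R/\sqrt\epsilon)^{1+\delta}$ more rounds give a point with $f\le\epsilon$.

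Let $s\ge0$ be the least integer with $B_s\le\epsilon/R$. Then $\beta^{-s}\le R/\sqrt\epsilon$. Put

$$M=\lceil8\beta^{-4}15^{2s+2}\rceil,\qquad\eta=B_s/(2M).$$

Assume, for a contradiction, that $f>\epsilon$ at every point of the computation described below. By Lemma 2.1(a), all these points lie within distance $R$ of $p$. Convexity gives $f\le R\|\nabla f\|$ there, so

$$\|\nabla f\|>B_s\quad\text{at every point computed.}\tag{4.4}$$

First take steps of size one until $\|\nabla f\|\le B_0/2$. Each decreases $f$ by at least $B_0^2/8\ge\epsilon/M$, so there are at most $M$ of them.

Now perform stages $l=0,\dots,s-1$. Stage $l$ starts at a point with $\|\nabla f\|\le B_l/2$ and ends as soon as $\|\nabla f\|\le B_{l+1}/2$. It repeats the following move. At the current point $y$, let $F=f+\frac{\mu_l}2\|\cdot-y\|^2$, with minimizer $q$. Apply $\mathcal A_l(y,\cdot)$ to $y$ a total of $\lceil\log_2(B_l/\eta)\rceil$ times, and move to the resulting point $y'$.

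By Lemma 2.2(b),

$$\|\nabla f(q)\|=\mu_l\|q-y\|\le\|\nabla F(y)\|=\|\nabla f(y)\|.$$

As long as $\|\nabla f(y)\|\le B_l$, Lemma 4.3 gives $\|\nabla F(y')\|\le\eta$. Lemma 2.2(b) then gives $\|\nabla f(y')\|\le\|\nabla f(y)\|+\eta$. Since $M\eta\le B_l/2$, the first $M$ moves are all valid.

Write $g'=\nabla f(y')$. By (4.4), $\eta\le\|g'\|/2$, and therefore

$$f(y)-f(y')\ge\langle g',y-y'\rangle=\frac{\langle g',g'-\nabla F(y')\rangle}{\mu_l}\ge\frac{\|g'\|^2}{2\mu_l}.$$

Thus every move decreases $f$. A move that does not end the stage decreases it by at least $B_{l+1}^2/(8\mu_l)\ge\epsilon/M$, where we used $\mu_l\le\beta^{2l}$. Hence each stage ends within $M$ moves. At the end we have $\|\nabla f\|\le B_s/2$, contradicting (4.4).

Each move uses at most $C(s+1)$ calls of $\mathcal A_l$. A point with $f\le\epsilon$ is therefore found within

$$C(s+1)^2MD^s\le C(900D)^s\le C(R/\sqrt\epsilon)^{1+\delta}$$

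rounds. Since $f(x_0)\le R^2/2$, we can apply this successively with $\epsilon=2^{-i}R^2$, $i\ge2$. Summing a geometric series, we reach $f\le2^{-i}R^2$ within $C2^{i(1+\delta)/2}$ rounds. Hence $n$ rounds give $\rho\le CRn^{-1/(1+\delta)}\le CRn^{-1+\delta}$. ∎

The method in this proof is explicit once upper bounds for $\|A_1\|$ and the initial distance are given. We now turn to lower bounds. A second constraint can remove the acceleration completely.

**Theorem 4.5.** *For every $n\ge1$ there is a polyhedral SFP in $\mathbb R^2$, satisfying Assumption 3.1 with $R=1$, for which every $(n,0)$-reachable point satisfies*

$$\rho(x)\ge\frac1{23\sqrt n}.$$

*Proof.* Put $\phi=(20n)^{-1/2}$, $x_0=(1,0)$, $A_1=I$, $A_2(s,y)=(y,y)/\sqrt2$, and

$$Q_1=\{(s,y):s\sin\phi\le y\cos\phi\},\qquad Q_2=(-\infty,0]\times(-\infty,3\phi/\sqrt2\,].$$

Then $0\in\Gamma$. We claim that a projection round maps $Z_j=[1-10j\phi^2,1]\times[-4\phi,6\phi]$ into $Z_{j+1}$. By convexity, it suffices to check the longest permitted steps from $(s,y)\in Z_j$.

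The first constraint moves the point only if $d=s\sin\phi-y\cos\phi>0$. In that case $d\le5\phi$, and the reflected point is

$$(s-2d\sin\phi,\ s\sin2\phi-y\cos2\phi).$$

Its first coordinate has decreased by at most $10\phi^2$. Its second coordinate lies between $y$ and $6\phi$.

The second constraint moves the point only if $y>0$. It leaves $s$ unchanged and lowers $y$ by at most $2\|r_2\|^2/\|A_2^*r_2\|$. For $y\le3\phi$, the lowest possible value is $-y$. For $3\phi\le y\le6\phi$, it is

$$-\Big(y-3\phi+\frac{9\phi^2}{2y-3\phi}\Big).$$

The expression in parentheses is convex in $y$, with values $3\phi$ and $4\phi$ at the endpoints. The new second coordinate is therefore at least $-4\phi$, which proves the claim.

After $n$ rounds we have $s\ge\frac12$, so

$$\tfrac12\sin\phi\le\|r_1\|+\max\{y,0\}\le\|r_1\|+\sqrt2\,\|r_2\|\le\sqrt6\,\rho.$$

Since $\sin\phi\ge0.99\phi$, we get $\rho\ge\phi/5\ge1/(23\sqrt n)$. ∎

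This example uses the operator $A_2$ to shorten the reflections. With three constraints, there is an obstruction even when exact reflections are available, and it determines how much extrapolation is needed.

Let $\mathbb G$ be the group generated by $s_1,s_2,s_3$ with the relations $s_i^2=e$. Every $g\in\mathbb G$ is a unique word with no two equal adjacent letters. We denote its length by $|g|$. The edges $\{g,gs_i\}$, given colour $i$, form a tree of degree three.

Let $g\mapsto U_g$ be an orthogonal representation of $\mathbb G$ on a Hilbert space, and put $M_i=\ker(I-U_{s_i})$. Then $U_{s_i}$ is the reflection in $M_i$. We write $\rho_0$ for the residual of the problem with $A_i=I$ and $Q_i=M_i$, $i=1,2,3$.

The next two lemmas use ideas from group theory: Haagerup's positive definite functions [11], and the link between displacement in Hilbert space, amenability and the speed of a random walk [10, 18]. A different distinction between two and three operators, concerning the existence of splitting methods, was found by Ryu [21].

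**Lemma 4.6.** *Let $0<a\le\frac14$. Suppose that $\langle U_g\psi,\psi\rangle\le Ce^{-a|g|}$ for some $C>0$ and all $g$. Then, for every $x$ and every $y$ in the closed span of $\{U_g\psi:g\in\mathbb G\}$,*

$$|\langle x,y\rangle|\le\sqrt{12/a}\ \|y\|\,\rho_0(x).$$

*Proof.* Let $P=\frac13\sum_iP_{M_i}=\frac12I+\frac16\sum_iU_{s_i}$. Then $0\le P\le I$ and $\rho_0(x)^2=\langle(I-P)x,x\rangle$. Moreover $P^j=\mathbb E\,U_{X_j}$, where the random walk $X_j$ starts at $e$, stays in place with probability $\frac12$, and moves to each neighbour with probability $\frac16$.

Put $r=e^{-a}$ and $\lambda=\frac12+\frac r3+\frac1{6r}$. At a vertex other than $e$, two neighbours are longer and one is shorter. At $e$, all three are longer. Hence $\mathbb E\,r^{|X_j|}\le\lambda^j$, and so $\langle P^j\psi,\psi\rangle\le C\lambda^j$ for all $j$. It follows that $\psi$ lies in the spectral subspace $W$ of $P$ for the interval $[0,\lambda]$.

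Since $|h^{-1}gh|\ge|g|-2|h|$, each $U_h\psi$ satisfies the hypothesis with another constant. Thus $y\in W$. Finally,

$$1-\lambda=\tfrac16(e^a-1)(2e^{-a}-1)\ge a/12,$$

so $\rho_0(x)^2\ge\frac a{12}\|P_Wx\|^2$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 4.7.** *For $0<\sigma\le1$, there is an orthogonal representation of $\mathbb G$ on a separable Hilbert space $\mathcal H_\sigma$, with an invariant unit vector $\mathbf 1$ and orthonormal vectors $u,v\in M_1$, such that:*

(a) $\langle u,\mathbf 1\rangle=\langle v,\mathbf 1\rangle=\frac12$.

(b) $|\langle U_gu,v\rangle|\le\exp(-1/(\sigma^2t))$ *whenever $t\ge1$ and $|g|\le t$.*

(c) $|\langle x,\frac12\mathbf 1-v\rangle|\le7\rho_0(x)/\sigma$ *and* $|\langle x,u-v\rangle|\le10\rho_0(x)/\sigma$ *for all $x\in\mathcal H_\sigma$.*

*Proof.* Define a random function $\omega:\mathbb G\to\mathbb R/2\pi\mathbb Z$ as follows. The value $\omega(e)$ is uniform. The increments along edges of colour 1 are zero. The increments along the other edges are $N(0,\sigma^2)$ variables, independent of each other and of $\omega(e)$.

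Let $\mathbb P$ be the law of $\omega$. The increments are symmetric, and each $\omega(g)$ is uniform and independent of them. Hence $\omega(g\,\cdot)$ also has law $\mathbb P$. Therefore

$$(U_gx)(\omega)=x(\omega(g\,\cdot))$$

defines an orthogonal representation on $\mathcal H_\sigma=L^2(\mathbb P)$, which fixes the constant function $\mathbf 1$.

Let $u$ and $v$ be twice the indicators of the events that $\omega(e)$ is within $\pi/4$ of $0$ and of $\pi$, respectively. These events are disjoint and have probability $\frac14$. Thus $u,v$ are orthonormal and (a) holds. They lie in $M_1$ because $\omega(s_1)=\omega(e)$.

Let $\ell(g)$ be the number of letters $s_2,s_3$ in $g$. No two letters $s_1$ are adjacent, so

$$(|g|-1)/2\le\ell(g)\le|g|.$$

We have $\omega(g)=\omega(e)+Z$, where $Z\sim N(0,\sigma^2\ell(g))$ is independent of $\omega(e)$. The two arcs are at distance $\pi/2$. For $|g|\le t$, the Gaussian tail bound gives

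$$0\le\langle U_gu,v\rangle\le\Pr(|Z|\ge\pi/2)\le\exp\Big(-\frac{\pi^2}{8\sigma^2t}\Big),$$

which implies (b).

If $\psi=\varphi(\omega(e))$ has mean zero, its Fourier expansion gives

$$\langle U_g\psi,\psi\rangle=\sum_{\nu\ne0}|\hat\varphi(\nu)|^2e^{-\nu^2\sigma^2\ell(g)/2}\le\|\psi\|^2e^{-\sigma^2(|g|-1)/4}.\tag{4.5}$$

Lemma 4.6, with $a=\sigma^2/4$, yields $|\langle x,\psi\rangle|\le7\|\psi\|\rho_0(x)/\sigma$. Apply this to $\frac12\mathbf 1-v$ and $u-v$, whose norms are $\sqrt3/2$ and $\sqrt2$. ∎

**Theorem 4.8.** *Let $m=3$ and $A_1=A_2=A_3=I$.*

(a) *For $n\ge1$ and $E\ge0$, there are closed subspaces $Q_1,Q_2,Q_3$ of a separable Hilbert space and a unit vector $x_0$ such that every point reached with at most $n$ projection rounds and total inertia at most $E$ satisfies*

$$\rho(x)\ge\frac1{35\sqrt{n(E+3)}}.$$

*In particular, with $E=k\log3$, every $(n,k)$-reachable point obtained with extrapolations of size at most one satisfies*

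$$\rho(x)\ge\frac1{61\sqrt{n(k+1)}}.$$

(b) *There is a single triple of subspaces, with $\|x_0\|\le1$, such that for all $n\ge1$ and $E\ge0$ every point reached as in (a) satisfies*

$$\rho(x)\ge\frac1{70\sqrt N\,\log_2(4N)},\qquad N=n(E+3).$$

*Proof.* Take $H=\mathcal H_\sigma$, $Q_i=M_i$ and $x_0=u$. Every point under consideration has the form

$$x=\sum_{|g|\le n}c_gU_gx_0,\qquad\sum_gc_g=1,\qquad\sum_g|c_g|\le e^E.\tag{4.6}$$

Indeed, a projection round increases word lengths by at most one and preserves any bound on $\sum|c_g|$. An extrapolation of size $\theta$ multiplies that bound by at most $1+2\theta$. Both preserve $\sum c_g=1$.

Suppose that $\sigma^{-2}\ge n(E+3)$. Lemma 4.7(a) and (b) give $\langle x,\mathbf 1\rangle=\frac12$ and $|\langle x,v\rangle|\le e^{-3}<\frac1{20}$. Hence $\langle x,\frac12\mathbf 1-v\rangle\ge\frac15$, and Lemma 4.7(c) yields

$$\rho(x)\ge\sigma/35.\tag{4.7}$$

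Taking $\sigma^{-2}=n(E+3)$ proves (a). Its last assertion follows from $k\log3+3\le3(k+1)$.

For (b), take the direct sum of the representations with $\sigma=2^{-j}$, $j\ge1$, and let the $j$th component of $x_0$ be $u/(2j)$. Formula (4.6) still holds. Choose the least $j$ with $4^j\ge N$. Applying (4.7) to that component gives $\rho(x)\ge2^{-j}/(70j)$. Now use $2^j\le2\sqrt N$ and $2j\le\log_2(4N)$. ∎

On subspaces, a single extrapolation with very large coefficients can amplify the small quantity in Lemma 4.7(b). To prevent this, we join several copies of $\mathcal H_\sigma$ by constraints that do not transmit small values. Chains with such flat regions are familiar from oracle lower bounds [22].

**Theorem 4.9.** *Let $0\le k<n$. There is a problem with $m=3$ and $A_1=A_2=A_3=I$, satisfying Assumption 3.1 with $R=1$, for which every $(n,k)$-reachable point satisfies*

$$\rho(x)\ge\frac1{256\sqrt{n(k+1)\log(4n)}},$$

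*whatever the sizes of the extrapolations.*

*Proof.* Put

$$N=2(k+1),\qquad t=\lceil n/(k+1)\rceil,\qquad\sigma^{-2}=t\log(4Nt^2).$$

Take $H=\mathcal H_\sigma^{N+1}$ and $x_0=0$. For $x=(x^1,\dots,x^{N+1})$, write $a_j=\langle x^j,u\rangle$ and $b_j=\langle x^j,v\rangle$. Define

$$\Delta=\{(b,a)\in\mathbb R^2:|a|\le1,\ |b-a|\le1/(2N)\},$$

$$Q_1=\{x\in M_1^{N+1}:a_1=1,\ (b_j,a_{j+1})\in\Delta\text{ for }1\le j\le N\},$$

and $Q_i=M_i^{N+1}$ for $i=2,3$. The point $p=(2\cdot\mathbf 1,\dots,2\cdot\mathbf 1)$ belongs to $\Gamma$ and has norm $2\sqrt{N+1}$.

The numbers $a_j,b_j$ are coordinates along orthonormal vectors of $M_1^{N+1}$. Thus $P_{Q_1}$ first projects onto $M_1^{N+1}$, which preserves these coordinates. It then sets $a_1=1$ and projects each pair $(b_j,a_{j+1})$ onto $\Delta$. If $\hat a_j,\hat b_j$ denote the new coordinates, then $|\hat a_j|\le1$ and

$$(J_1x)^j=U_{s_1}x^j+2(\hat a_j-a_j)u+2(\hat b_j-b_j)v.\tag{4.8}$$

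Let $Y_l=\{x:x^j=0\text{ for all }j>l\}$. We claim that, for $0\le l<N$, at most $t$ consecutive projection rounds map $Y_l$ into $Y_{l+1}$.

For $0\le s\le t$, let $Z_s$ be the convex set of those $x\in Y_{l+1}$ for which

$$\|x^{l+1}\|\le2s\qquad\text{and}\qquad x^{l+1}=\sum_{|g|\le s}c_gU_gu\ \text{ with }\ \sum_g|c_g|\le2s^2.$$

Then $Z_0=Y_l$ and $Z_s\subset Z_{s+1}$. Let $x\in Z_s$ with $s<t$. Since $J_2,J_3$ act on each component as $U_{s_2},U_{s_3}$, we have $J_2x,J_3x\in Z_{s+1}$. By Lemma 4.7(b),

$$|b_{l+1}|\le2t^2e^{-1/(\sigma^2t)}=1/(2N).$$

As $a_{l+2}=0$, the pair $(b_{l+1},a_{l+2})$ already lies in $\Delta$. All later pairs are zero. Hence (4.8) gives $J_1x\in Y_{l+1}$ and

$$(J_1x)^{l+1}=U_{s_1}(x^{l+1}-2a_{l+1}u)+2\hat a_{l+1}u.$$

The vector in parentheses has the same norm as $x^{l+1}$, so this component has norm at most $2s+2$. The absolute values of its coefficients sum to at most $2s^2+4s+2=2(s+1)^2$. Thus $J_1x\in Z_{s+1}$, and the claim follows.

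The extrapolations divide the projection rounds into at most $k+1$ runs. These can be cut into at most $n/t+k+1\le N$ blocks of at most $t$ rounds. An extrapolation of any size preserves each subspace $Y_l$. Therefore every $(n,k)$-reachable point lies in $Y_N$, so $a_{N+1}=0$ and

$$1=\sum_{j=1}^N(a_j-b_j)+\Big[(1-a_1)+\sum_{j=1}^N(b_j-a_{j+1})\Big].$$

Since $Q_i\subset M_i^{N+1}$, we have $\sum_j\rho_0(x^j)^2\le\rho(x)^2$. By Lemma 4.7(c), the first sum is at most $10\sqrt N\rho(x)/\sigma$.

The bracket is an affine function of $x$ with Lipschitz constant $\sqrt{2N+1}$, and it is at most $\frac12$ on $Q_1$. Since $\operatorname{dist}(x,Q_1)\le\sqrt3\rho(x)$, its value at $x$ is at most $\frac12+3\sqrt N\rho(x)$. As $\sigma\le1$, we conclude that $\rho(x)\ge\sigma/(26\sqrt N)$.

Divide the three sets by $\|p\|$, so that $R=1$. The bound becomes $\rho(x)\ge\sigma/(64N)$. Finally, $N^2t\le8n(k+1)$ and $4Nt^2\le16n^2$. Hence $N/\sigma\le4\sqrt{n(k+1)\log(4n)}$, which completes the proof. ∎

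**Remark 4.10.** Theorems 4.8 and 4.9 extend to every $m\ge3$. Repeat the three sets cyclically. The reachable points are unchanged, and each set occurs at least $m/5$ times, so the lower bounds remain valid after multiplication by $\sqrt{3/5}$.

## 5. EXAMPLES

**Example 5.1.** Self adaptivity is essential in Theorem 4.4. Let $m=1$, $A_1=\operatorname{diag}(1,\sigma)$, $Q_1=\{0\}$ and $x_0=(0,1)$, with $\sigma^2=1/(4n)$. Suppose that only steps $0\le\gamma\le2/\|A_1\|^2$ and convex combinations are used. After $n$ rounds, the second coordinate is at least $(1-2\sigma^2)^n\ge\frac12$. Hence $\rho\ge1/(4\sqrt n)$.

**Example 5.2.** Theorem 4.8 fails for two sets. Let $m=2$ and $A_1=A_2=I$, and apply Lemma 2.3 to $T=J_2J_1$ with $y_0=x_0$. Since

$$y-Ty=2(P_{Q_1}y-P_{Q_2}J_1y),$$

the point $x=P_{Q_1}y_j$ lies in $Q_1$ and within $R/(j+1)$ of $Q_2$. It is $(2j+1,0)$-reachable. Thus $n$ rounds without extrapolation give $\rho\le\sqrt2R/n$.

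**Example 5.3.** An error bound does not remove the obstruction for three subspaces. Let $\kappa\ge7$, $\sigma=7/\kappa$ and $x_0=\sqrt2\cos\omega(e)\in\mathcal H_\sigma$. Restrict the representation to the closed span of the vectors $U_gx_0$. By (4.5) and Lemma 4.6, $\|x\|\le\kappa\rho(x)$ on this space, so $\Gamma=\{0\}$.

Every $(n,0)$-reachable point is a convex combination of vectors $U_gx_0$ with $|g|\le n$. The equality in (4.5) therefore gives

$$\|x\|\ge\langle x,x_0\rangle\ge e^{-\sigma^2n/2}\ge e^{-25n/\kappa^2}.$$

Accuracy $\varepsilon$ thus requires at least $\frac{\kappa^2}{25}\log(1/\varepsilon)$ rounds. In comparison, Algorithm 3.4 with $t=1$, restarted every $\lceil4\kappa\rceil$ rounds, halves the distance to $\Gamma$ between restarts.

**Example 5.4.** Consider Algorithm 3.2 of [1], in the notation of that paper. With the subspaces and starting point of Theorem 4.8(b), take

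$$C=Q_1,\quad F_1=0,\quad A=S_n=I,\quad T=\tfrac12(P_{Q_2}+P_{Q_3}),\quad F_2x=x-x_0.$$

Let $x_1=x_0$ and $\alpha_n+\beta_n\le1$. The projection and contraction step reduces to $P_C$, and the last step is a convex combination involving $x_0$. Each iteration therefore consists of one extrapolation of size $\theta_n$ and two projection rounds. Theorem 4.8(b) gives

$$\max\{\operatorname{dist}(x_{n+1},C),\ \operatorname{dist}(x_{n+1},F(T))\}\ge\frac1{70\sqrt N\log_2(4N)},\qquad N=2n\Big(3+2\sum_{j\le n}\theta_j\Big).$$

In particular, summable inertial parameters cannot improve the exponent $\frac12$ on this fixed problem.

## 6. CONCLUSION

For consistent problems and step sizes in the range (1.3), averaging can replace inertia when there is one constraint, at an arbitrarily small loss in the exponent. In the worst case, it gives no acceleration for two or more constraints treated separately. For three or more, the optimal residual with $k<n$ extrapolations of size at most one has order $R/\sqrt{n(k+1)}$. The rate $R/n$ therefore requires a number of such extrapolations proportional to $n$.

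Any finite family of constraints can be merged into one in a product space, and Theorem 4.4 then applies. This is consistent with the lower bounds, because a self adaptive step for the merged constraint is generally an extrapolation of the separate steps.

We have not determined whether the loss $n^\delta$ in Theorem 4.4 or the logarithm in Theorem 4.9 can be removed. The dependence on $k\ge1$ for two constraints also remains open.

## REFERENCES

[1] F. AKUTSAH, O. K. NARAIN, F. A. KASALI, O. K. OYEWOLE and A. A. MEBAWONDU, A self adaptive method for solving split bilevel variational inequalities problem in Hilbert spaces, *Aust. J. Math. Anal. Appl.*, **20** (2023), No. 1, Art. 4.

[2] J. M. ALTSCHULER and P. A. PARRILO, Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization, arXiv:2309.16530.

[3] O. AXELSSON and P. S. VASSILEVSKI, Algebraic multilevel preconditioning methods I, *Numer. Math.*, **56** (1989), pp. 157–177.

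[4] H. H. BAUSCHKE and P. L. COMBETTES, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[5] A. BECK and M. TEBOULLE, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.*, **2** (2009), pp. 183–202.

[6] S. BUBECK, Y. T. LEE and M. SINGH, A geometric alternative to Nesterov's accelerated gradient descent, arXiv:1506.08187.

[7] C. BYRNE, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems*, **18** (2002), pp. 441–453.

[8] Y. CENSOR and T. ELFVING, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms*, **8** (1994), pp. 221–239.

[9] Y. CENSOR, T. ELFVING, N. KOPF and T. BORTFELD, The multiple-sets split feasibility problem and its applications for inverse problems, *Inverse Problems*, **21** (2005), pp. 2071–2084.

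[10] E. GUENTNER and J. KAMINKER, Exactness and uniform embeddability of discrete groups, *J. London Math. Soc.*, **70** (2004), pp. 703–718.

[11] U. HAAGERUP, An example of a non nuclear $C^*$-algebra, which has the metric approximation property, *Invent. Math.*, **50** (1979), pp. 279–293.

[12] Y. JEONG and Y. HONG, Silver rate is sharp for gradient descent, arXiv:2611.30100.

[13] M. JUNG, H. CHO and C. YUN, Stronger lower bounds for (non-)anytime acceleration of gradient descent, arXiv:2609.04032.

[14] F. LIEDER, On the convergence rate of the Halpern-iteration, *Optim. Lett.*, **15** (2021), pp. 405–418.

[15] G. LÓPEZ, V. MARTÍN-MÁRQUEZ, F. WANG and H.-K. XU, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Problems*, **28** (2012), 085004.

[16] J. MA and Y. CHEN, A lower bound for stepsize-based acceleration of gradient descent, arXiv:2608.10418.

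[17] R. D. C. MONTEIRO and B. F. SVAITER, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, *SIAM J. Optim.*, **23** (2013), pp. 1092–1125.

[18] A. NAOR and Y. PERES, Embeddings of discrete groups and the speed of random walks, *Int. Math. Res. Not.* (2008), rnn076.

[19] A. S. NEMIROVSKY, Information-based complexity of linear operator equations, *J. Complexity*, **8** (1992), pp. 153–175.

[20] Y. NESTEROV, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Doklady*, **27** (1983), pp. 372–376.

[21] E. K. RYU, Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting, *Math. Program.*, **182** (2020), pp. 233–273.

[22] B. WOODWORTH and N. SREBRO, Tight complexity bounds for optimizing composite objectives, *Adv. Neural Inf. Process. Syst.*, **29** (2016).

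[23] Y. YE and K. LIU, Silver rate is (almost) optimal for gradient descent, arXiv:2609.09152.

[24] Adaptive gradient descent breaks the silver rate, preprint, arXiv:2612.38130.
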